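# Clustering Lets Percolation Reach the Information Limit of Network De-anonymization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiasserini, Garetto and Leonardi observed that, in a clustered network, a compact set of seeds starts a wave of correct matches. We ask how little the two observed graphs may have in common before this wave stops. In their geometric model we let the edge correlation vanish polynomially, so that a user has on average a constant number $\lambda$ of contacts visible in both graphs. We find the critical value of $\lambda$ below which no attacker can identify a positive fraction of the users, and the optimal fraction above it. We then show that a polynomial-time wave attains both. It starts from a seed set of the size of one cluster, which can be $n^\theta$ for any $\theta>0$. In Erdős–Rényi graphs, the corresponding limit is known to be attainable only by exhaustive search. Clustering thus acts on graph matching as spatial coupling acts on error-correcting codes.

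## I. Introduction

People who use several online services leave in each of them a record of their contacts. Deleting the names from such a record gives little protection, because users can be recognized by aligning the anonymous graph with a second one [1]. In the standard model of this attack [2], two graphs are obtained by independently keeping each edge of a hidden ground-truth graph with probability $s$. An obvious defense is to release few edges, and one would like to know how small $s$ must be.

For an Erdős–Rényi ground truth and an attacker with unlimited computing power, the answer is known. When the edge probability is $n^{-\alpha}$, Ding and Du [3] located the threshold for identifying a positive fraction of the users, and Du [4] found the optimal fraction. At this threshold $s$ is polynomially small, and the estimators take exponential time. The efficient algorithms of [5], [6], and the seeded ones of [7], need constant $s$. There is evidence that small $s$ is computationally hard [8].

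Chiasserini, Garetto and Leonardi [9] studied the Percolation Graph Matching (PGM) algorithm of [10] on clustered geometric graphs, with constant $s$ and at least logarithmic degree. They found that seeds concentrated in one cluster start a wave that crosses the network, and they measured the gain in the number of seeds.

A known region that starts a wave through overlapping random blocks is also the design of spatially coupled codes. There the wave lets a local decoder work up to the threshold of the optimal one [11], [12]. This suggests a different question about the model of [9]: *does the wave survive all the way down to the information limit?* We prove that it does. Our findings are as follows.

(i) The information limit of a clustered network differs from that of an Erdős–Rényi graph, because each graph reveals approximate positions. We compute it. It depends on the dimension of the latent space, and not on the decay exponent of the edge probability.

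(ii) A polynomial-time variant of PGM, started from one compact seed set, attains this limit. It identifies the optimal fraction of users up to any $\varepsilon$, with a vanishing fraction of errors. The seeds do not move the limit: no set of $o(n)$ seeds does.

(iii) The unmodified PGM algorithm, with a threshold $r$ large enough to avoid errors, percolates exactly above the $r$-orientability threshold of random graphs.

To our knowledge, (ii) is the first polynomial-time algorithm that attains the partial recovery limit of graph matching at polynomially small correlation from $o(n)$ seeds.

The closest results on feasibility are the sufficient conditions of Rácz and Sridhar [13] and of Vassaux [14] for inhomogeneous graphs, including geometric ones. Both rely on exhaustive search, and the converse in [14] concerns weakly inhomogeneous graphs, which excludes our regime. Graphs obtained by thresholding inner products of latent points are matched in [15], [16]. Propagation from an initial block has also been used for geometric community detection [17].

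The link between spatial coupling, cores and orientability is due to Hassani, Macris and Urbanke [18] and to Walzer [19]. Threshold saturation is usually proved by shifting a fixed point of a density evolution recursion [12]. We keep the idea of shifting, but apply it to an extremal subgraph of the random graph itself. This needs no recursion and works in every dimension.

## II. Notation and preliminaries

The ground-truth graph and its samples $\mathcal G_1,\mathcal G_2$ share a set $V$ of $n$ nodes. The attacker sees $\mathcal G_2$ relabeled by a uniform permutation $\pi$. In the analysis we take $\pi$ to be the identity unless stated otherwise.

A *slot* $e=\{u,v\}$ is a potential edge, and $A_e,B_e$ indicate its presence in $\mathcal G_1,\mathcal G_2$. A *pair* $[u,v]$ consists of a node of $\mathcal G_1$ and a node of $\mathcal G_2$. It is good if $u=v$, and bad otherwise. Two pairs conflict if they share a coordinate. The pairs $[u,v]$ and $[w,w']$ are neighbors if $A_{uw}B_{vw'}=1$. Seeds are good pairs known in advance, and $a_0$ is their number. PGM matches a pair once $r$ of its neighbors are matched, unless it conflicts with a pair accepted earlier.

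Let $H=\mathcal G_1\cap\mathcal G_2$ be the intersection graph. We write $e(S)$ for the number of its edges inside $S$, and $e(S,T)$ for the number between disjoint sets $S$ and $T$. For $U\subseteq V$ and a level $\nu\ge0$, define
$$F_U(\nu)=\max_{S\subseteq U}\big(e(S)-\nu|S|\big).$$
Since $e(S\cup S')+e(S\cap S')\ge e(S)+e(S')$, there is a largest maximizer $S_U(\nu)$. The following facts are immediate.

- **(F1)** If $U\subseteq U'$, then $S_U(\nu)\subseteq S_{U'}(\nu)$. Moreover, $F_{U'}(\nu)-F_U(\nu)$ is nonnegative and at most the number of edges meeting $U'\setminus U$.
- **(F2)** $F_U$ is convex, with subgradient $-|S_U(\nu)|$ at $\nu$. Hence, for $\nu_1<\nu_2$, the ratio $(F_U(\nu_1)-F_U(\nu_2))/(\nu_2-\nu_1)$ is at most $|S_U(\nu)|$ if $\nu\le\nu_1$, and at least $|S_U(\nu)|$ if $\nu\ge\nu_2$.
- **(F3)** Every $T\subseteq S=S_U(\nu)$ satisfies $e(T)+e(T,S\setminus T)\ge\nu|T|$.

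**Balanced loads [20], [21].** *Let every edge of a finite graph split one unit between its ends, so as to minimize the sum of the squared node totals. These totals, called loads, are unique, and $F_V(\nu)=\sum_v(\mathrm{load}(v)-\nu)^+$. If a sequence of graphs converges locally weakly to the Poisson$(\lambda)$ Galton–Watson tree, its empirical load distribution converges weakly to a law $\mathcal L_\lambda$ that depends only on $\lambda$.*

We set
$$\psi(\nu)=\mathcal L_\lambda((\nu,\infty)),\qquad \psi(\nu^-)=\mathcal L_\lambda([\nu,\infty)),\qquad \varrho(\lambda)=\sup\{\nu:\psi(\nu)>0\}.$$
The number $\varrho(\lambda)$ is the limiting maximum of $e(S)/|S|$ in $G(n,\lambda/n)$ [21]. It equals $1$ for $\lambda\le1$, and is continuous, strictly increasing and unbounded for $\lambda\ge1$ [22]. For an integer $r\ge2$, $\varrho^{-1}(r)$ is the average degree at which $G(n,p)$ ceases to be $r$-orientable [23], [24]. For instance, $\varrho^{-1}(2)\approx3.588$ and $\varrho^{-1}(3)\approx5.755$.

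**Recoverable fraction for Erdős–Rényi graphs [3], [4].** *If the ground truth is $G(n,p)$ with $p=n^{-\alpha+o(1)}$, $0<\alpha\le1$ and $nps^2=\lambda>1$, the optimal fraction of correctly matched nodes lies asymptotically between $\psi(1/\alpha)$ and $\psi((1/\alpha)^-)$.*

We quote the last result only for comparison. Below, w.h.p. means with probability tending to one, and $c$ denotes a positive constant that may change from line to line.

## III. Clustered network model

We use the model of [9], measuring lengths in units of its cluster radius $C(n)$. Nodes have independent uniform positions $x_u$ in the $k$-dimensional torus $\mathbb T$ of side $L=1/C(n)$. The mean number of nodes per unit volume is the cluster size $m=nC^k(n)$. Given the positions, each slot $e=\{u,v\}$ is independently a ground-truth edge with probability
$$p_e=Kf(x_u-x_v),\qquad f(z)=\min\{1,|z|^{-\beta}\},\qquad \beta>k .$$
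Here $k$ and $\beta$ are fixed, while $K$ and $s$ depend on $n$. The attacker knows the parameters but not the positions. With $\kappa=\int_{\mathbb R^k}f$, the average ground-truth degree is $(\kappa+o(1))mK$. We assume:

- **(A1)** $C(n)\to0$, and $m\ge n^\theta$ for a fixed $\theta>0$.
- **(A2)** The average degree of $H$ converges: $\kappa mKs^2\to\lambda\in(0,\infty)$.
- **(A3)** $K=m^{-\alpha+o(1)}$, where $0<\alpha<1$ and $k(1-\alpha)<4$.

Assumption (A3) places us among the sparse clusters of [9], and its last condition is automatic for $k\le4$. Under (A2) and (A3), the observed degrees are of order
$$d=mKs=m^{(1-\alpha)/2+o(1)},$$
and $s=\Theta(1/d)$. A user thus has polynomially many contacts in each graph, of which only about $\lambda$ appear in both.

**Lemma 1.** *Assume (A1) and (A2), and fix $\eta\in(0,1)$ and $0\le\nu<\nu'$. There are constants $\varepsilon_1,b_0>0$ such that w.h.p.:*

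*(a) $\sum_vf(x_u-x_v)=(\kappa+o(1))m$ uniformly in $u$, and all degrees in $H$ are at most $\log^2n$;*

*(b) $F_V(\nu)-F_V(\nu')=n\int_\nu^{\nu'}\psi+o(n)$;*

*(c) every set $T$ that is connected in $H$, with $b_0\le|T|\le\varepsilon_1m$, has $e(T)\le(1+\eta)|T|$.*

*Proof:* See Appendix A. ∎

Whenever we condition on the positions, we assume that they satisfy (a) and the counting estimates of Appendix A.

## IV. Overview and main results

A node with about $d$ edges can be located to within distance about $d^{-1/2}$. This leaves $md^{-k/2}=m^{\gamma+o(1)}$ candidates for its counterpart. Each common edge then multiplies the odds of a candidate by about $1/K=m^{\alpha+o(1)}$. One therefore expects that $\tau$ common edges per node are needed, where
$$\gamma=1-\frac{k(1-\alpha)}4,\qquad \tau=\frac\gamma\alpha=1+\Big(1-\frac k4\Big)\frac{1-\alpha}{\alpha}.$$

For $\tau>1$, the parts of $H$ that are this dense are large, so local search should not be able to find them from scratch. Our main result is that the wave finds them.

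**Theorem 1.** *Assume (A1)–(A3) and fix $\varepsilon>0$. There are a constant $R$, a constant $\xi>0$ and a polynomial-time algorithm with the following property. If the seeds include the $O(m)$ nodes of some cube of side $2R$, then w.h.p. the algorithm matches at least $(\psi(\tau)-\varepsilon)n$ good pairs and $O(nm^{-\xi})$ bad pairs.*

**Theorem 2.** *Assume (A1)–(A3) and fix $\varepsilon>0$. Give an attacker unlimited computing power and $a_0=o(n)$ seeds, chosen in any way. Then w.h.p. the attacker matches at most $(\psi(\tau^-)+\varepsilon)n$ nodes correctly.*

The two fractions agree unless $\tau$ is an atom of $\mathcal L_\lambda$. For each $\lambda$ this excludes at most countably many $\alpha$. The threshold is determined for every $\alpha$.

**Corollary 1.** *Let $\lambda_c$ be as in Table I. If $\lambda>\lambda_c$, a positive fraction of the nodes can be identified in polynomial time from $O(m)$ compact seeds. If $\lambda<\lambda_c$, no algorithm does so from any $o(n)$ seeds.*

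*Proof:* We have $\psi(\tau)>0$ when $\varrho(\lambda)>\tau$, and $\psi(\tau^-)=0$ when $\varrho(\lambda)<\tau$. This leaves the case $k=4$, $\lambda<1$. There the limiting tree is finite, so its loads are below $1$ and $\psi(1^-)=0$. ∎

**Table I. Main results**

| Scenario | Common edges needed per node | Threshold $\lambda_c$ | Attained by |
|---|---|---|---|
| Erdős–Rényi [3] | $1/\alpha$ | $\varrho^{-1}(1/\alpha)$ | exhaustive search |
| Clustered, $k\le3$ | $\tau>1$ | $\varrho^{-1}(\tau)$ | polynomial-time wave |
| Clustered, $k=4$ | $\tau=1$ | $1$ | polynomial-time wave |
| Clustered, $k\ge5$ | $\tau<1$ | $0$ | polynomial-time wave |

For example, if $k=2$ and $K=m^{-1/3}$, then $\tau=2$ and $\lambda_c\approx3.588$. An Erdős–Rényi graph with $m$ nodes and the same edge probability has threshold about $5.755$.

Our last theorem concerns the original algorithm. It does not need (A3), so it also covers constant $s$ and constant degree, where its condition holds for $r>1+1/\theta$.

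**Theorem 3.** *Assume (A1) and (A2), fix $\varepsilon>0$, and let $r\ge2$ be an integer with $nmK^r\to0$. There is a constant $R$ such that, w.h.p., PGM with threshold $r$ makes no errors and:*

*(a) it matches at least $(\psi(r)-\varepsilon)n$ pairs if the seeds include all nodes of a cube of side $2R$;*

*(b) it matches at most $(\psi(r^-)+\varepsilon)n$ pairs from any $o(n)$ seeds.*

*In particular, the critical point of the PGM wave is $\lambda=\varrho^{-1}(r)$, for every $k$ and $\beta$.*

Section V shows that a wave crosses $H$ even when a few nodes are spoiled. Section VI gives the algorithm and shows that its errors spoil only a few nodes in every region. Section VII proves Theorem 2.

## V. Wave propagation

Only (A1) and (A2) are assumed in this section. We identify a region with the set of its nodes. A set of nodes is *thin* if every ball of radius $1$ contains at most $m/\log^3n$ of them.

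### A. Sliding a window

In the next theorem, $Z$ stands for the correctly matched nodes and $X$ for the nodes spoiled by errors.

**Theorem 4.** *Fix $t>0$ and $0<\varepsilon<\psi(t)$. There are constants $R\ge1$ and $b$ such that, w.h.p., $|Z|\ge(\psi(t)-\varepsilon)n$ for all disjoint sets $Z,X$ that satisfy the following conditions.*

1. *$X$ is thin.*
2. *$Z\cup X$ contains some cube of side $2R$.*
3. *If $Q$ is a cube of side $2R$ with $|Z\cap Q|\ge(\psi(t)-\varepsilon)m$, then no set $T\subseteq Q\setminus(Z\cup X)$ with $1\le|T|\le b$ has $e(T)+e(T,Z\cap Q)\ge t|T|$.*

The proof follows the densest part of a window as the window slides. A short move adds few nodes. Small sets are nearly forests, so the new nodes can be absorbed in pieces of bounded size.

Given $R\ge1$ and an integer $J\ge3$, let $R'=L/\lfloor L/R\rfloor=R+o(1)$ and $N=mR'^k$. A *window* is a half-open cube of side $R'$ with corners on the grid of mesh $R'/J$. For a window $Q$, let $Q^+$ be $Q$ enlarged by one mesh step on every side. Every cube of side $2R$ contains a window, and every $Q^+$ lies in such a cube.

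**Lemma 2.** *There is a deterministic convex function $\bar F=\bar F_n$, with slopes in $[-N,0]$, such that for fixed $0\le\nu<\nu'$:*

*(a) w.h.p. $F_Q(\nu)=\bar F(\nu)+o(m)$, uniformly over windows;*

*(b) w.h.p., for every window, at most $cN/J$ edges of $H$ meet $Q^+\setminus Q$, where $c$ depends only on $k$ and $\lambda$;*

*(c) $\bar F(\nu)-\bar F(\nu')\ge N\big(\int_\nu^{\nu'}\psi-\varepsilon_R-o(1)\big)$, where $\varepsilon_R\to0$ as $R\to\infty$.*

*Proof:* See Appendix B. ∎

**Lemma 3.** *Suppose Lemma 1(c) holds. Put $j=\lceil(t+1)/\eta\rceil$ and $b=\max\{b_0,3j+1\}$. Let $T,Y$ be disjoint sets with $1\le|T|\le\varepsilon_1m$ and*
$$e(T)+e(T,Y)\ge(t+2\eta)|T|.$$
*Then some $T'\subseteq T$ with $1\le|T'|\le b$ satisfies $e(T')+e(T',Y)\ge t|T'|$.*

*Proof:* Passing to a component, we may assume that $T$ is connected. If $|T|\le b$, take $T'=T$. Otherwise $e(T)\le(1+\eta)|T|$.

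Give each $v\in T$ the weight $e(\{v\},Y)+1-t$. The total weight is at least $\eta|T|$. A connected set $T'$ has at least $|T'|-1$ edges, so it suffices to find one with at most $b$ nodes and weight at least $1$. We may assume that every single node has weight below $1$.

Take a rooted spanning tree of $T$, and partition its edges into subtrees with between $j$ and $3j$ edges. To do so, choose a deepest node with at least $j$ edges below it, and remove branches at that node until between $j$ and $2j$ edges are gone. Repeat, and merge the final remainder with the last piece.

Assign each non-root node to the piece containing the edge to its parent. There are at most $|T|/j$ pieces, and the assigned weight is at least $\eta|T|-1$. Some piece therefore has assigned weight at least $\eta j-1\ge t$. Its top node has weight at least $1-t$, so its node set is the required $T'$. ∎

*Proof of Theorem 4:* Choose $\eta\in(0,1)$ with $\psi(t+4\eta)>\psi(t)-\varepsilon/2$, and $R$ with $\varepsilon_R<\eta\varepsilon/4$. Take $\varepsilon_1$ and $b$ from Lemmas 1 and 3. Choose an integer $I\ge3(2R)^k/\varepsilon_1$ and put $\zeta=\eta/I$. Finally, choose $J$ so large that $cN/(J\zeta)\le\varepsilon_1m/3$, with $c$ as in Lemma 2(b).

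The slope of $\bar F$ increases by at most $N$ in total. Hence one of the levels $\nu=t+2\eta+i\zeta$, $1\le i\le I$, satisfies
$$\frac{\bar F(\nu-\zeta)-2\bar F(\nu)+\bar F(\nu+\zeta)}{\zeta}\le\frac NI\le\frac{\varepsilon_1m}3 .\tag{1}$$
Work on the event that Lemmas 1 and 2 hold at all the finitely many levels involved. This event does not depend on $Z$ or $X$. For a window $Q$, write
$$S(Q)=S_{Q\setminus X}(\nu),\qquad S(Q^+)=S_{Q^+\setminus X}(\nu).$$

Since $X$ is thin and degrees are at most $\log^2n$, only $o(m)$ edges meet $X\cap Q$. By (F1), Lemma 2(a) therefore holds with $Q\setminus X$ in place of $Q$. Applying (F2) to the levels $t+3\eta$ and $t+4\eta$, Lemma 2(c) gives
$$|S(Q)|\ge(\psi(t)-\varepsilon)N.\tag{2}$$
Next, (F1), (F2) and Lemma 2(b) give
$$|S(Q^+)|\le\frac{\bar F(\nu-\zeta)-\bar F(\nu)+cN/J}{\zeta}+o(m),\qquad |S(Q)|\ge\frac{\bar F(\nu)-\bar F(\nu+\zeta)}\zeta-o(m).$$
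As $S(Q)\subseteq S(Q^+)$, it follows from (1) that $|S(Q^+)\setminus S(Q)|\le\varepsilon_1m$.

Suppose that $S(Q)\subseteq Z$, and let $T=S(Q^+)\setminus Z$. Then $|T|\le\varepsilon_1m$, and (F3) gives
$$e(T)+e(T,Z\cap Q^+)\ge(t+2\eta)|T|.$$
If $T$ were nonempty, Lemma 3 and (2) would contradict condition 3 for a cube containing $Q^+$. Thus $S(Q^+)\subseteq Z$. Every window $Q'$ one mesh step away from $Q$ lies in $Q^+$, so (F1) gives $S(Q')\subseteq Z$.

By condition 2, $S(Q)\subseteq Z$ for one window, and hence for all of them. Summing (2) over $n/N$ windows that tile the torus completes the proof. ∎

### B. Application to PGM

*Proof of Theorem 3:* Condition on the positions. For $u\ne v$, the events that $[u,v]$ is a neighbor of $[w,w]$ are independent over $w\notin\{u,v\}$. The sum $\mu_{uv}$ of their probabilities satisfies
$$\mu_{uv}=O(K^2s^2m)=O(K),\qquad \sum_v\mu_{uv}=O(K^2s^2m^2)=O(mK).$$
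The probability that some bad pair has $r$ good neighbors is therefore at most $\sum_{u,v}\mu_{uv}^r=O(nmK^r)\to0$. So w.h.p. there is no first error, and PGM is $r$-neighbor bootstrap percolation on $H$. Let $Z$ be its final set.

(a) We may assume $\varepsilon<\psi(r)$. Take $R,b$ from Theorem 4 with $t=r$. Let $X$ consist of the nodes outside $Z$ that lie on a cycle of $H$ of length at most $b$.

The expected number of such cycles meeting a given ball of radius $2$ is $O(1)$. The probability that $i$ of them are node-disjoint is thus at most $c^i/i!$. So w.h.p. no such ball centered at a node meets $\lceil\log n\rceil$ disjoint ones. By the degree bound, these cycles cover only polylogarithmically many nodes of the ball, and $X$ is thin.

A nonempty set $T$ of at most $b$ nodes outside $Z\cup X$ induces a forest, and each of its nodes has at most $r-1$ neighbors in $Z$. Hence $e(T)+e(T,Z)<r|T|$, and Theorem 4 applies.

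(b) Let $S=S_V(r-\eta)$. Every non-seed node of $Z$ has $r$ edges to earlier nodes, so
$$r(|Z\setminus S|-a_0)\le e(S\cup Z)-e(S)\le(r-\eta)|Z\setminus S|.$$
Thus $|Z\setminus S|\le ra_0/\eta=o(n)$. By (F2) and Lemma 1(b), $|S|\le(\psi(r-2\eta)+o(1))n$. Now take $\eta$ small. ∎

### C. Minimum seed set size

For error-free percolation with $t>1$, seed sets of order $m$ cannot be avoided.

**Proposition 1.** *Fix $t>1$ and $b$. Starting from the seeds, repeatedly add to the current set $Z$ a connected set $T$ of at most $b$ nodes, adjacent to $Z$, with $e(T)+e(T,Z)\ge t|T|$. There is $c>0$ such that w.h.p. every such process with $a_0\le cm$ stops with $O(a_0)$ nodes. The same holds in $G(n,\lambda/n)$, with $n$ in place of $m$.*

*Proof:* Use Lemma 1(c) with $\eta<t-1$. Its proof also covers $G(n,\lambda/n)$. Each component $S$ of $Z$ contains $a\ge1$ seeds and has $e(S)\ge t(|S|-a)$. While $|Z|\le\varepsilon_1m$, this forces $|S|<b_0$ or $|S|\le ta/(t-1-\eta)$. Hence $|Z|=O(a_0)$. Since $Z$ grows by bounded steps, it never reaches size $\varepsilon_1m$ if $c$ is small. ∎

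Without clustering, then, these rules need a linear number of seeds however large the constant $\lambda$ is.

## VI. The de-anonymization procedure

From now on we assume (A1)–(A3).

### A. Comparing positions

In [9], distances are estimated by counting common neighbors. Here most nearby nodes have none, so we count longer paths. Reconstruction of latent distances is studied in general in [25], and multi-hop witnesses are used in [7].

Fix an integer $h$ with $(h-1)(1-\alpha)>2$, so that $d^{h-1}\ge m$. Let $g=f^{*h}$ be the $h$-fold convolution of $f$ on $\mathbb T$, and put $\ell=d^{-1/2}\log^{2h+1}n$. For $u\ne w$, let $\hat g_i(u,w)$ be $m/d^h$ times the number of self-avoiding paths of length $h$ from $u$ to $w$ in $\mathcal G_i$.

**Lemma 4.** *Fix $R\ge1$ and $\chi>0$, and put $R_1=4\sqrt kR$. There is a constant $g_0$ such that w.h.p.:*

*(a) $|\hat g_i(u,w)-g(x_u-x_w)|\le\ell$ for $i=1,2$ and all $u\ne w$.*

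*(b) Call $u$ and $w$ near if $\hat g_1(u,w)\ge g_0$. Nodes at distance at most $2\sqrt kR$ are near, and near nodes are at distance at most $R_1$.*

*(c) If $|x_u-x_v|>\ell\log n$, then fewer than $\chi m/2$ nodes $w$ within distance $R_1$ of $u$ satisfy $|g(x_u-x_w)-g(x_v-x_w)|\le4\ell$.*

*Proof:* See Appendix C. ∎

### B. The algorithm

The parameters are constants $t>\tau$, $b$, $R$ and $\chi$. A *link* joins two neighboring pairs whose first nodes are near. Starting with the seeds matched, the algorithm repeats three steps.

1. Call $[u,v]$ *admissible* if $u$ and $v$ are unmatched and at least $\chi m$ matched pairs $[w,w']$ have $w$ near $u$ and $|\hat g_1(u,w)-\hat g_2(v,w')|\le2\ell$.
2. Call a nonempty set $\mathcal T$ of at most $b$ admissible, non-conflicting pairs a *block* if at least $t|\mathcal T|$ links lie within $\mathcal T$ or join it to matched pairs.
3. If there is no block, stop. Otherwise match all pairs of a block of minimum size.

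The running time is $n^{h+2b+O(1)}$. Blocks let the threshold $t$ take non-integer values. The matched pairs serve as a local frame of reference, so no global coordinates are needed.

No proper subset of a chosen block is a block. Hence every subset $\mathcal T'$ of it meets at least $t|\mathcal T'|$ of the links created at that step. Summing over the steps, we obtain:

**(P)** *Every set $\mathcal W$ of matched non-seed pairs meets at least $t|\mathcal W|$ links of the current matching.*

### C. Controlling the errors

The next estimate is used both here and in Section VII. It builds on the decomposition into edge orbits of [26], [3], with weights that compensate for short cycles.

Let $\sigma$ be an injection from a subset of $V$ into $V$, and let $W$ be the set of its non-fixed nodes. For $u$ in the domain, put $y_u=1/i$ if $u$ lies on a cycle of $\sigma$ of length $i$, and $y_u=0$ if it lies on no cycle. For a slot $e=\{u,v\}$ in the domain, put $y_e=\min\{y_u,y_v\}$.

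Call $e$ *preserved* if $A_eB_{\sigma e}=1$. Call it *periodic* if iterating $\sigma$ returns it to itself through preserved slots only. Periodic slots are edges of $H$. Define
$$\Xi_\sigma=\prod_{e\text{ preserved}}p_e^{-1}\prod_{e\text{ periodic}}p_e^{\,y_e}.$$

**Lemma 5.** *Given the positions, $\mathbb E\,\Xi_\sigma\le\exp(c|W|)$, uniformly in $\sigma$.*

*Proof:* See Appendix D. ∎

Call a pair $[u,v]$ *short* if $|x_u-x_v|\le\ell\log n$.

**Lemma 6.** *There is $\xi>0$ such that, w.h.p., the following holds throughout the algorithm. All matched pairs are short, and for every node $u_0$, fewer than $m^{1-\xi}$ bad matched pairs have their first node within distance $R_1$ of $u_0$.*

*Proof:* Fix $t'\in(\tau,t)$ and put $\xi=\min\{1/2,(\alpha t'-\gamma)/4\}$. We first establish a property of the random graphs, and then apply it to the algorithm.

Let $\mathcal W$ be a set of $w$ non-conflicting short bad pairs, and let $W$ be the set of their first nodes. Extend $\mathcal W$ to an injection $\sigma$ by fixing all nodes that do not appear in it. Put $\Omega=\sum_{u\in W}(1-y_u)$. This is $w$ minus the number of cycles in $W$, so $\Omega\ge w/2$. We claim that w.h.p.
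$$\sum_{e\text{ preserved}}(1-y_e)<t'\Omega\tag{3}$$
for every such $\mathcal W$ with $w\ge m^{1-\xi}$ and with $W$ inside a ball of radius $\log^2n$ centered at a node.

Such a ball has at most $m^{1+o(1)}$ nodes, so $W$ can be chosen in at most $m^{(\xi+o(1))w}$ ways. Mark one node in each cycle, in at most $2^w$ ways. The images of the $\Omega$ unmarked nodes determine $\sigma$, and each has at most $m^{\gamma+o(1)}$ choices.

Since $p_e\le K<1$, a violation of (3) implies $\Xi_\sigma\ge K^{-t'\Omega}$. By Lemma 5, this has probability at most $\exp(cw)K^{t'\Omega}$. For a given ball, $w$ and $\Omega$, the union bound is therefore
$$m^{\xi w-(\alpha t'-\gamma)\Omega+o(w)}\le m^{-\xi w+o(w)}.$$
Summing over these choices proves the claim.

We now argue by induction over the steps of the algorithm. Suppose the lemma holds before a step, and let $[u,v]$ be admissible. At least $\chi m-m^{1-\xi}$ of its witnesses in step 1 are good pairs. By Lemma 4(a)–(c), $[u,v]$ is short. So all matched pairs are short after the step.

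For the matching after the step, let $\mathcal W_j$ be the set of bad pairs whose first node is within distance $jR_1$ of $u_0$. Suppose that $|\mathcal W_1|\ge m^{1-\xi}$, and put $\eta'=(1-t'/t)/2$. As $|\mathcal W_j|\le n$, some $j=O(\log n)$ satisfies $|\mathcal W_j|\ge(1-\eta')|\mathcal W_{j+1}|$. Define $\sigma$, $y$, $w$ and $\Omega$ from $\mathcal W=\mathcal W_{j+1}$.

A link meeting $\mathcal W_j$ has its other end in $\mathcal W_{j+1}$ or at a good matched pair. It therefore gives a slot preserved by $\sigma$. For $a\in(0,1)$, apply (P) to the pairs $[u,v]\in\mathcal W_j$ with $1-y_u>a$. Every link meeting them has $1-y_e>a$. Integrating over $a$ yields
$$\sum_{e\text{ preserved}}(1-y_e)\ge t\sum_{[u,v]\in\mathcal W_j}(1-y_u)\ge t(\Omega-\eta'w)\ge t'\Omega,$$
which contradicts (3). ∎

*Proof of Theorem 1:* We may assume $\varepsilon<\psi(\tau)$. Choose $t>\tau$ with $\psi(t)>\psi(\tau)-\varepsilon/2$. Take $R$ and $b$ from Theorem 4, applied with $\varepsilon/2$, and set $\chi=\psi(t)-\varepsilon/2$.

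When the algorithm stops, let $Z$ be the set of nodes $u$ such that $[u,u]$ is matched. Let $X$ be the set of nodes that appear in a bad matched pair. By Lemma 6, $X$ is thin and there are $O(nm^{-\xi})$ bad pairs. The seeds give condition 2 of Theorem 4.

For condition 3, let $Q$ be a cube of side $2R$ with $|Z\cap Q|\ge\chi m$. By Lemma 4(a) and (b), the pair $[u,u]$ is admissible for every $u\in Q\setminus(Z\cup X)$, and every edge of $H$ inside $Q$ gives a link. A set $T$ violating condition 3 would thus be a block, and none remains. Hence $|Z|\ge\chi n\ge(\psi(\tau)-\varepsilon)n$. ∎

## VII. The information limit

We prove Theorem 2 by estimating the posterior distribution of $\pi$. The variational formula that emerges is the one given as a heuristic for Erdős–Rényi graphs in [4, Sec. 1.2]. Lemma 5 lets us establish it directly.

Partition $\mathbb T$ into equal cubic cells of side $\ell_0\in[d^{-1/2}/2,\,d^{-1/2}]$. W.h.p. each cell has $m^{\gamma+o(1)}$ nodes. Reveal to the attacker the exact positions of the nodes of $\mathcal G_1$, and the cell of each node of $\mathcal G_2$. After a known relabeling, $\pi$ is uniform on the group $\Gamma$ of cell-preserving permutations, and $|\Gamma|=m^{\gamma n+o(n)}$.

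Let $\bar p_e$ be the value of $p_e$ when both ends are moved to their cell centers. It is invariant under $\Gamma$. Let $\mathbb Q$ be the law under which all $A_e\sim\mathrm{Ber}(sp_e)$ and $B_e\sim\mathrm{Ber}(s\bar p_e)$ are independent. Let $\Lambda_e$ be the ratio of the true law of $(A_e,B_e)$ to its law under $\mathbb Q$.

By symmetry we may take $\pi$ to be the identity. The posterior probability of agreeing with $\pi$ on a set $T$ is then $\mathcal N_T/\mathcal N_\emptyset$, where
$$\mathcal N_T=\sum_{\sigma\in\Gamma_T}\prod_e\Lambda_e(A_e,B_{\sigma e})$$
and $\Gamma_T$ is the subgroup fixing every node of $T$.

**Lemma 7.** *W.h.p., uniformly over $\sigma\in\Gamma$ and $S\subseteq V$,*
$$\sum_{e\subseteq S}\log\Lambda_e(A_e,B_{\sigma e})=\sum_{e\subseteq S}A_eB_{\sigma e}\log\frac1{p_e}+O\big(n\sqrt{\log n}\big).$$

*Proof:* See Appendix E. ∎

*Proof of Theorem 2:* Define $\Phi(T)=\max_{U\supseteq T}(e(U)-\tau|U|)$. Recall that $K^{-\tau}=m^{\gamma+o(1)}$, and that $\log n=O(\log m)$.

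*Upper bound on $\mathcal N_T$.* Since $\int f\log(1/f)<\infty$, the sum $\sum_{e\in H}\log(K/p_e)$ has mean $O(n)$. It is therefore at most $n\sqrt{\log n}$ w.h.p. Periodic slots belong to $H$, so Lemma 7 gives
$$\prod_e\Lambda_e(A_e,B_{\sigma e})\le m^{o(n)}\,\Xi_\sigma\,K^{-\sum_{e\in H}y_e}.$$
Let $\mathrm{cyc}(\sigma)=\sum_uy_u$ be the number of cycles of $\sigma$, including fixed points. For $\sigma\in\Gamma_T$ and $0<a<1$, the set $U_a=\{u:y_u>a\}$ contains $T$. Hence
$$\sum_{e\in H}y_e-\tau\,\mathrm{cyc}(\sigma)=\int_0^1\big(e(U_a)-\tau|U_a|\big)\,\mathrm da\le\Phi(T).$$
It follows that, for all $T$ at once,
$$\mathcal N_T\le m^{o(n)}K^{-\Phi(T)}\sum_{\sigma\in\Gamma}\Xi_\sigma K^{-\tau\,\mathrm{cyc}(\sigma)}.$$
The permutations of $M$ objects satisfy $\sum_\sigma z^{\mathrm{cyc}(\sigma)}=z(z+1)\cdots(z+M-1)$. Applying this in each cell and using Lemma 5, the last sum has expectation at most $m^{\gamma n+o(n)}$. By Markov's inequality, w.h.p.
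$$\mathcal N_T\le|\Gamma|\,K^{-\Phi(T)}m^{o(n)}\quad\text{for all }T.\tag{4}$$

*Lower bound on $\mathcal N_\emptyset$.* For a fixed set $S$, let
$$\mathcal R_S=\frac1{|\Gamma_S|}\sum_{\sigma\in\Gamma_S}\prod_{e\not\subseteq S}\Lambda_e(A_e,B_{\sigma e}).$$
If $\pi$ is uniform on $\Gamma_S$, this is the likelihood ratio, relative to $\mathbb Q$, of the slots not inside $S$. Therefore $\mathbb P(\mathcal R_S\le3^{-n})\le3^{-n}$. Relabeling $\mathcal G_2$ by an element of $\Gamma_S$ does not change $\mathcal R_S$, so the same bound holds when $\pi$ is the identity. Thus w.h.p. $\mathcal R_S>3^{-n}$ for all $2^n$ sets $S$.

We also have $|\Gamma_S|\ge|\Gamma|\,m^{-(\gamma+o(1))|S|}$. Taking $S=S_V(\tau)$ and using Lemma 7,
$$\mathcal N_\emptyset\ge|\Gamma_S|\,\mathcal R_S\prod_{e\subseteq S}\Lambda_e(A_e,B_e)\ge|\Gamma|\,K^{-\Phi(\emptyset)}m^{-o(n)}.\tag{5}$$

*Conclusion.* Choose $\eta\in(0,\tau)$ with $\psi(\tau-\eta)<\psi(\tau^-)+\varepsilon/2$, and call $T$ large if $|T|\ge(\psi(\tau^-)+\varepsilon)n$. By Lemma 1(b), every large $T$ satisfies
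$$\Phi(T)\le F_V(\tau-\eta)-\eta|T|\le\Phi(\emptyset)-\eta\varepsilon n/2+o(n).$$
Put $c_1=\alpha\eta\varepsilon/3$. By (4) and (5), w.h.p. the true restriction $\pi|_T$ has posterior probability at most $m^{-c_1n}$ for every large $T$.

Fix the attacker's internal randomness and one possible list of seeds. The output $\hat\pi$ is then a function of the data. For each $T$, the event that $\hat\pi|_T$ is correct while having posterior probability at most $m^{-c_1n}$ has probability at most $m^{-c_1n}$. There are $2^n$ sets $T$ and at most $(n^2+1)^{a_0}=m^{o(n)}$ lists of seeds. A union bound shows that w.h.p. the attacker is correct on no large set. ∎

## VIII. Conclusions

The wave described in [9] does more than save seeds. In sparse clusters it carries a local matching rule down to the information limit, at correlations far below the reach of the efficient algorithms known for Erdős–Rényi graphs. A publisher who thins a clustered graph therefore cannot rely on computational hardness against an attacker who knows one neighborhood.

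The results are asymptotic, and the degree of the polynomial running time depends on $\varepsilon$. We do not determine the optimal fraction when $\tau$ is an atom of the load distribution. We also do not prove that the problem is hard without seeds, since Proposition 1 covers only error-free percolation rules.

## Appendix A. Concentration inequalities and proof of Lemma 1

**Bernstein–Freedman inequality [27].** *If a martingale has increments bounded by $M$ and conditional variances summing to at most $\Sigma$, it deviates from its mean by more than $z$ with probability at most $2\exp(-z^2/(2\Sigma+2Mz/3))$.*

**Kim–Vu inequality [28].** *Let $Y$ be a multilinear polynomial of fixed degree $h$, with nonnegative coefficients, in $M$ independent $0/1$ variables. Let $E_1$ be the largest expectation of a partial derivative of order at least one, and let $E_0=\max\{\mathbb EY,E_1\}$. For $z>1$,*
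$$\mathbb P\big(|Y-\mathbb EY|>8^h\sqrt{h!\,E_0E_1}\,z^h\big)=O(M^{h-1}\exp(-z)).$$

The first inequality and a union bound give the following counting estimates w.h.p. Consider polynomially many regions, each determined by the positions of at most two nodes. Every such region of volume $\omega$ contains $m\omega+O(\sqrt{m\omega}\log n+\log^2n)$ nodes. Moreover, for fixed $j$ and all $u,w$,
$$\sum_vf(x_u-x_v)f^{*j}(x_v-x_w)=mf^{*(j+1)}(x_u-x_w)+O(\sqrt m\log n).\tag{6}$$
The same argument proves Lemma 1(a).

For (b), condition on the positions. Every node has expected degree $\lambda+o(1)$ in $H$, and each slot is an edge with probability at most $q=Ks^2=O(1/m)$. Explorations to a fixed depth from two uniform nodes can therefore be coupled with two independent Poisson$(\lambda)$ trees. So $H$ converges locally in probability to that tree. Since
$$F_V(\nu)-F_V(\nu')=\int_\nu^{\nu'}|\{v:\mathrm{load}(v)>a\}|\,\mathrm da,$$
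part (b) follows from the result on balanced loads, applied along almost surely convergent subsequences.

For (c), the expected number of $j$-node trees in $H$ is at most $(j^{j-2}/j!)\,n\,(cmq)^{j-1}\le nc^j$. Given such a tree, its nodes span at least $\eta j$ further edges with probability at most $(cj/m)^{\eta j}$. The failure probability is thus at most
$$n\sum_{j=b_0}^{\lfloor\varepsilon_1m\rfloor}\big(c(j/m)^\eta\big)^j.$$
Choose $\varepsilon_1$ with $c\varepsilon_1^\eta\le1/2$, and $b_0=\lceil4/(\eta\theta)\rceil$. The terms with $j\le\sqrt m$ contribute $O(1/n)$. The others contribute at most $n2^{1-\sqrt m}$. ∎

## Appendix B. Proof of Lemma 2

Let $\bar F(\nu)$ be the expectation of $F_Q(\nu)$ when $Q$ contains exactly $\lfloor N\rfloor$ independent uniform nodes. It does not depend on $Q$. By (F2), it is convex with slopes in $[-N,0]$.

(a) Outside an event of probability $n^{-\omega(1)}$, the window has $N+O(m^{2/3})$ nodes. Given their positions, $F_Q(\nu)$ changes by at most $1$ when one slot changes, and the expected number of edges is $O(m)$. The edge-exposure martingale therefore shows that $F_Q(\nu)$ is within $m^{2/3}$ of its conditional mean, with the same error probability.

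By (F1), this conditional mean changes by $O(mq)=O(1)$ when a node is moved, added or removed. The position-exposure martingale, for a fixed number of nodes, then places it within $O(m^{2/3})$ of $\bar F(\nu)$. There are $O(n)$ windows, so a union bound applies.

(b) The shell $Q^+\setminus Q$ has volume $O(R'^k/J)$. It contains $O(N/J)$ nodes, each of expected degree $\lambda+o(1)$. Apply Bernstein's inequality and a union bound.

(c) Tile $\mathbb T$ with $n/N$ windows, and let $Y$ count the edges of $H$ between different tiles. Then
$$\sum_QF_Q(\nu)\le F_V(\nu)\le\sum_QF_Q(\nu)+Y,$$
and likewise at level $\nu'$. A slot with displacement $z$ crosses between tiles with probability at most $\min\{1,\sqrt k|z|/R\}$. Put
$$\varepsilon_R=\frac{2\lambda}\kappa\int_{\mathbb R^k}f(z)\min\{1,\sqrt k|z|/R\}\,\mathrm dz,$$
which tends to $0$ as $R\to\infty$. Since $\mathbb EY\le(1/4+o(1))\varepsilon_Rn$, with probability at least $1/2$ we have $Y\le\varepsilon_Rn$ together with (a) and Lemma 1(b). On that event the inequality in (c) holds. It involves only deterministic quantities, so it is proved. ∎

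## Appendix C. Proof of Lemma 4

(a) Condition on the positions, and let $Y$ be the number of paths from $u$ to $w$ in $\mathcal G_i$. By (6) and induction, the sum of the products of $f$ over all $h$-step node sequences from $u$ to $w$ equals
$$m^{h-1}\big(g(x_u-x_w)+O(m^{-1/2}\log n)\big).$$
Sequences with a repeated node contribute $O(m^{h-2})$, since they have at most $h-2$ free nodes and each sums to $O(m)$ along a spanning tree. Hence
$$\mathbb EY=\frac{d^h}m\big(g(x_u-x_w)+O(m^{-1/2}\log n)\big).$$

A partial derivative of order $j$, with $1\le j<h$, prescribes $j$ edges of the path. They can be placed along the path in $O(1)$ ways, and they leave at least one gap. A gap of $i$ edges between prescribed nodes contributes $O(d^{i-1}Ks)=O(d^i/m)$. Derivatives of order $h$ are at most $1$. Therefore $E_1=O(d^{h-1}/m)$ and $E_0=O(d^h/m)$.

The Kim–Vu inequality with $z=\log^2n$ bounds $|Y-\mathbb EY|$ by $O(d^{h-1/2}m^{-1}\log^{2h}n)$, with failure probability $n^{-\omega(1)}$. Since $d\le m$, this proves (a).

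(b) Let $g_\infty$ be the $h$-fold convolution of $f$ on $\mathbb R^k$, and identify $\mathbb T$ with $[-L/2,L/2)^k$. Both $g$ and $g_\infty$ are $C^1$, with gradient $\nabla f*f^{*(h-1)}$.

Truncating $f$ and $\nabla f$ outside a large fixed ball changes them arbitrarily little in $L^1$ and $L^\infty$, uniformly in $L$. For large $L$, the truncated convolutions on $\mathbb T$ and on $\mathbb R^k$ coincide. So $g-g_\infty$ and its gradient tend to zero uniformly on $\mathbb T$.

The function $g_\infty$ is positive and radial, and it vanishes at infinity. Its radial derivative is negative away from the origin. Indeed, let $\phi$ be radial, nonincreasing, and strictly decreasing outside the unit ball. Let $\bar z$ be the reflection of $z$ in the hyperplane $z_1=0$. At a point $x$ on the positive first axis,
$$\partial_1(f*\phi)(x)=\int_{z_1>0}\partial_1f(z)\big[\phi(x-z)-\phi(x-\bar z)\big]\,\mathrm dz<0,$$
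and we apply this inductively. Part (b) follows from (a) by taking $g_0$ to be the value of $g_\infty$ at radius $3\sqrt kR$.

(c) We claim that, uniformly over $|\Delta|>\ell\log n$, the set
$$\{z:|z|\le R_1,\ |g(z+\Delta)-g(z)|\le4\ell\}$$
has volume $o(1)$. It suffices to check this along sequences $\Delta=\Delta_n$ of three types.

- If $\Delta\to0$ and $\Delta/|\Delta|\to\omega$, then $(g(z+\Delta)-g(z))/|\Delta|\to\omega\cdot\nabla g_\infty(z)$. This is nonzero outside a hyperplane, while $4\ell/|\Delta|\to0$.
- If $\Delta\to\Delta_0\ne0$, the difference tends to $g_\infty(z+\Delta_0)-g_\infty(z)$, which is nonzero outside a hyperplane.
- If $|\Delta|\to\infty$, the difference tends to $-g_\infty(z)\ne0$.

In each case almost every $z$ eventually leaves the set, and bounded convergence proves the claim. The counting estimate of Appendix A then gives $o(m)$ nodes $w$, uniformly over $u,v$. ∎

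## Appendix D. Proof of Lemma 5

A slot with both ends fixed contributes the factor $1$ to $\Xi_\sigma$. The other preserved slots split into pieces of two kinds:

- *runs* $e,\sigma e,\dots,\sigma^{i-1}e$, which are maximal chains of non-periodic slots;
- *cycles*, which are complete orbits of periodic slots.

Say that a run also occupies its terminal slot $\sigma^ie$. Since $\sigma$ is injective, distinct pieces occupy disjoint sets of slots. The factor that a piece contributes to $\Xi_\sigma$ is called its weight.

Bound $\Xi_\sigma$ by the sum, over all families of disjoint possible pieces whose slots are all preserved, of the product of their weights. Disjoint pieces depend on independent variables. Hence $\mathbb E\,\Xi_\sigma\le\exp(\Sigma)$, where $\Sigma$ is the sum over possible pieces of weight times probability.

A run of length $i$ has probability $s^{2i}\prod_{l=0}^ip_{\sigma^le}$ and weight $\prod_{l=0}^{i-1}p_{\sigma^le}^{-1}$. Their product is $s^{2i}p_{\sigma^ie}$. The run is determined by $i$ and its terminal slot, which meets $\sigma(W)$. Since $s\to0$, runs contribute $O(|W|mKs^2)=O(|W|)$ to $\Sigma$.

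On a cycle $\mathcal O$ of length $j$, the value $y=y_e$ is constant, and the product is $s^{2j}\prod_{e\in\mathcal O}p_e^{\,y}$. There are two cases.

- If $\sigma^j$ fixes both ends of the slots of $\mathcal O$, their cycle lengths divide $j$, so $y\ge1/j$. By the inequality of arithmetic and geometric means, the product is at most $s^2\sum_{e\in\mathcal O}p_e$. All these slots meet $W$, so such cycles contribute $O(|W|)$.
- Otherwise each slot of $\mathcal O$ joins opposite nodes of one cycle of $\sigma$. There are at most $|W|$ such slots, and each product is at most $1$.

Thus $\Sigma=O(|W|)$. ∎

## Appendix E. Proof of Lemma 7

Write $a_e=sp_e$ and $\bar a_e=s\bar p_e$. The function $\log f$ is $\beta$-Lipschitz, so $a_e/\bar a_e=1+O(\ell_0)$. Omitting the subscript,
$$\Lambda(1,1)=\frac s{\bar a},\qquad\Lambda(1,0)=\frac{1-s}{1-\bar a},\qquad\Lambda(0,1)=\frac{a(1-s)}{(1-a)\bar a},\qquad\Lambda(0,0)=\frac{1-2a+as}{(1-a)(1-\bar a)}.$$
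Since $a,\bar a\le s\to0$, in all four cases
$$\log\Lambda_e(A,B)=AB\log\frac1{p_e}+\Big[B\log\frac{a_e}{\bar a_e}-(a_e-\bar a_e)\Big]+O\big(s(A+B+a_e)\big).$$
W.h.p. both graphs have $O(nd)$ edges. As $sd=O(1)$, the error terms sum to $O(n)$, uniformly in $\sigma$ and $S$.

Now fix $\sigma$ and $S$, and put $B=B_{\sigma e}$ in the bracket. The brackets are independent over $e$ and bounded by $O(\ell_0)$. Because $a_{\sigma e}=\bar a_e(1+O(\ell_0))$, the first-order terms in their means cancel. Each has mean and variance $O(a_e\ell_0^2)$, so their sum has mean and variance $O(nd\ell_0^2)=O(n)$.

Since $\ell_0\sqrt{\log n}\to0$, Bernstein's inequality shows that, for a large enough constant $c$, this sum exceeds $cn\sqrt{\log n}$ in absolute value with probability at most $n^{-2n}$. A union bound over the at most $n!\,2^n$ choices of $\sigma$ and $S$ completes the proof. ∎
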